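\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CoS}{\operatorname{CoS}}
\renewcommand{\epsilon}{\varepsilon}

\title{Totally Cooperative Games: how much stability a non-negative coopetition index guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the coopetition indices of Aleandri and Dall'Aglio can certify the stability of the grand coalition. Call a TU-game totally cooperative for an index if that index is non-negative for every coalition of two or more players in every subgame. For both the Uniform Shapley and the Shapley--Owen index, the largest relative cost of stability of a monotone totally cooperative game with $n$ players is $(1+o(1))\ln n$. If the game is also superadditive, the Shapley value pays every coalition at least $1/e$ of its worth. This last bound uses the index of pairs only. The constant $1/e$ is optimal under that hypothesis, and remains optimal when the hypothesis is extended to the coalitions up to any fixed size.

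The Banzhaf coopetition index guarantees much less. Among its totally cooperative games, the largest cost is $(1+o(1))n/\log_2 n$ in the monotone case and $(1+o(1))\sqrt n$ in the monotone superadditive case.
\end{abstract}

\section{Introduction}
A society in which every group is inclined to cooperate might be expected to hold together. Aleandri and Dall'Aglio \cite{AD1} quantified this inclination in simple games through the coopetition index, which compares the contribution of a coalition with those of the two parts of a random split. In \cite{AD2} they extended the index to monotone TU-games, described coalitions that attain its extreme values, and axiomatized its Uniform Shapley and Shapley--Owen versions. Positive values are read as cohesion, but no consequence is drawn there for the classical notion of cohesion, the core.

If no split is ever profitable against any group of outsiders, the game is convex and the Shapley value lies in the core \cite{Shapley}. The conclusion survives under average convexity \cite{Sprumont,IU}. When the core is empty, one asks by what factor the worth of the grand coalition must be increased in order to satisfy all coalitions. Bachrach et al.\ \cite{B09,B18} showed that the worst value of this relative cost of stability is $n$ for monotone games, and asymptotically $\sqrt n$ for superadditive games and $2$ for anonymous superadditive games. Other bounds rely on restricted communication \cite{MZER}. We are not aware of earlier bounds based on the sign of coopetition or interaction indices.

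In this paper we find what the sign of the index guarantees, with examples that show the limits of the guarantees. Non-negativity in the game itself leaves the orders $n$ and $\sqrt n$ unchanged (Example \ref{ex:subgames}), so we require it in all subgames. For the two axiomatized indices, the bound $\sqrt n$ for monotone superadditive games then drops to $e$, because the Shapley value gives each coalition a fraction $1/e$ of its worth (Theorem \ref{th:e}). Only pairs are used here, and no better fraction follows from the coalitions of size $o(n)$ (Theorem \ref{th:esharp}). For monotone games, non-negativity for coalitions of all sizes lowers the bound $n$ to $\ln n+9$, and the leading term is optimal (Theorems \ref{th:log} and \ref{th:logsharp}). For the Banzhaf index the two worst cases are asymptotic to $\sqrt n$ and $n/\log_2 n$ (Theorem \ref{th:banzhaf}). The choice of the external distribution thus decides how much the index says about stability.

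\section{Basic Notation}\label{sec:notation}
A game on $N=\{1,\dots,n\}$, $n\ge2$, is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. As in \cite{AD2}, the sizes of $M,S,T$ are $m,s,t$, and braces around small sets are dropped. For sets and players outside $T$ we put $v'_S(T)=v(S\cup T)-v(T)$ and
\[
\Delta_{ij}v(T)=v'_i(T\cup j)-v'_i(T),\qquad
\Delta_{ijl}v(T)=\Delta_{ij}v(T\cup l)-\Delta_{ij}v(T).
\]
The game is \emph{monotone} if all $v'_i(T)\ge0$, \emph{superadditive} if all $v'_S(T)\ge v(S)$, \emph{convex} if all $\Delta_{ij}v(T)\ge0$, and \emph{concave} if $-v$ is convex. The unanimity games $u_A(X)=\one\{A\subseteq X\}$, $A\neq\emptyset$, form a basis of the space of games. For $z\in\mathbb R^N$ we write $z(X)=\sum_{i\in X}z_i$.

\begin{definition}
The \emph{(relative) cost of stability} of a monotone game with $v(N)>0$ is
\[
\CoS(v)=\frac{1}{v(N)}\min\{z(N):\ z(X)\ge v(X)\text{ for all }X\subseteq N\}.
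\]
\end{definition}
It equals $1$ exactly when the core is non-empty. Whenever it appears, $v(N)>0$ is understood.

Let $X[\tau]$ be the random subset of $X$ that contains each member independently with probability $\tau$. For any set function $f$,
\begin{equation}\label{eq:derivative}
\frac{d}{d\tau}\E f(X[\tau])=\sum_{i\in X}\E f'_i\big((X\setminus i)[\tau]\big)
=\frac1\tau\,\E\sum_{i\in X[\tau]}f'_i\big(X[\tau]\setminus i\big).
\end{equation}
By Owen's formula \cite{Owen}, the Shapley value is $\phi^v_i=\int_0^1\E v'_i((N\setminus i)[\tau])\,d\tau$. Thus $\phi^v(X)$ denotes the sum of the individual Shapley values in $X$.

\begin{definition}[\cite{AD1,AD2}]
Let $S\subseteq M\subseteq N$ with $s\ge2$. The \emph{block interaction} of a split $\{S_1,S_2\}$ of $S$ against $T\subseteq M\setminus S$ is
\[
BI^v=v(S\cup T)-v(S_1\cup T)-v(S_2\cup T)+v(T).
\]
The \emph{coopetition index} $\C^{v,M}_{p,q}(S)$ of $S$ in the subgame on $M$ is the expectation of $BI^v$ when a split into non-empty parts is drawn from the internal distribution $p$ and, independently, $T$ is drawn from the external distribution $q$.
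\end{definition}

The distributions $p^u$ and $q^u$ are uniform, while
\[
p^r(\{S_1,S_2\})=\frac{2\,s_1!\,s_2!}{(s-1)\,s!},\qquad q^r(T)=\frac{t!\,(m-s-t)!}{(m-s+1)!}.
\]
The Uniform Shapley, Shapley--Owen and Banzhaf indices are $\C_{SU}=\C_{p^u,q^r}$, $\C_{SO}=\C_{p^r,q^r}$ and $\C_{Bz}=\C_{p^u,q^u}$. They are linear in the game and vanish on additive games. We will use three elementary facts.

\begin{enumerate}
\item[(F1)] Under $q^r$ we have $T=(M\setminus S)[\tau]$ with $\tau$ uniform on $[0,1]$. Hence $t$ is uniform on $\{0,\dots,m-s\}$, and $T$ contains $d$ given players of $M\setminus S$ with probability $1/(d+1)$.
\item[(F2)] Let $S_1=S[\rho]$ and $S_2=S\setminus S_1$. Conditioning on non-empty parts gives $p^u$ if $\rho=1/2$, and $p^r$ if $\rho$ is uniform on $[0,1]$. In both cases two given players are separated with probability at least $1/3$. A split with an empty part has $BI^v=0$, so omitting the conditioning multiplies the index by a positive number.
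\item[(F3)] For $i\in S_1$ and $j\in S_2$ let $D_{ij}=\{l\in S_1:l<i\}\cup\{l\in S_2:l<j\}$. Telescoping gives
\[
BI^v=\sum_{i\in S_1}\sum_{j\in S_2}\Delta_{ij}v(D_{ij}\cup T).
\]
In particular, all the indices of a convex game are non-negative.
\end{enumerate}

\section{Totally cooperative games}
We first explain why the subgames have to be taken into account.

\begin{example}\label{ex:subgames}
The following holds for each of the three indices, computed with $M=N$.
\begin{enumerate}[i)]
\item Let $0<\epsilon<1/2$, let $u^*(X)=\one\{X\ne\emptyset\}$, and take $v=(1-\epsilon)u_N+\epsilon u^*$. Since $q(\emptyset)=q(N\setminus S)$, the index of $S$ is $(1-2\epsilon)q(\emptyset)$ and its generalized value $\E v'_S(T)$ is $q(\emptyset)$. Their ratio, the absolute index of \cite{AD2}, equals $1-2\epsilon$ whenever $s\geq 2$. Yet $\CoS(v)\ge\epsilon n$.

\item Let $k$ be the largest prime with $k^2+k+1\le n$, so that $k=(1-o(1))\sqrt n$, and place a projective plane of order $k$ on a subset of $N$. As observed in \cite{B09}, a non-negative vector paying at least $1$ to each line has total at least $(k^2+k+1)/(k+1)>k$. Extend the lines to a maximal intersecting family of subsets of $N$, and let $v$ be its indicator. This game is monotone and superadditive, and $v(X)+v(N\setminus X)=1$. Replacing $T$ by $N\setminus(S\cup T)$ preserves $q(T)$ and reverses the sign of $BI^v$. So all the indices vanish, while $\CoS(v)>k$.
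\end{enumerate}
\end{example}

\begin{definition}
A game $v$ is \emph{totally cooperative} for an index $\C$ if $\C^{v,M}(S)\ge0$ whenever $S\subseteq M\subseteq N$ and $s\ge2$. It is \emph{pairwise cooperative} if $\C_{SO}^{v,M}(ij)\ge0$ for all $M\subseteq N$ and all distinct $i,j\in M$.
\end{definition}

On pairs, both $\C_{SU}$ and $\C_{SO}$ equal the Shapley interaction index of \cite{GR}. Total cooperation for either index therefore implies pairwise cooperation. Convex games are totally cooperative. So is the three-player majority game, whose core is empty. Moreover, every anonymous superadditive game $v(X)=f(|X|)$ is pairwise cooperative, because $\C_{SO}^{v,M}(ij)=(f(m)-f(m-1)-f(1))/(m-1)$.

To describe all pairwise cooperative games, associate with a game $h$ the game
\[
h^\circ(X)=h(X)-\sum_{i\in X}h'_i(X\setminus i).
\]
When $h$ is an entropy function, $h^\circ$ is Han's dual total correlation \cite{Han}. Note that $h^\circ(i)=0$ and $u_A^\circ=(1-|A|)u_A$.

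\begin{lemma}\label{lem:identities}
Let $v=h^\circ$. Then $\phi^v_i=\phi^h_i-h'_i(N\setminus i)$ for every $i$. Moreover, let $i,j$ be distinct members of $S\subseteq M$, let $D\subseteq S\setminus ij$, and draw $T\subseteq M\setminus S$ from $q^r$. Then
\begin{equation}\label{eq:identity}
\E\Delta_{ij}v(D\cup T)=-\Delta_{ij}h\big(D\cup(M\setminus S)\big)-\sum_{l\in D}\E\Delta_{ijl}h\big((D\setminus l)\cup T\big).
\end{equation}
In particular, $\C^{v,M}_{SO}(ij)=-\Delta_{ij}h(M\setminus ij)$, so $h^\circ$ is pairwise cooperative if and only if $h$ is concave.
\end{lemma}
\begin{proof}
By linearity we may take $h=u_A$. The first identity reads $(1-|A|)/|A|=1/|A|-1$ if $i\in A$, and $0=0$ otherwise. All terms of \eqref{eq:identity} vanish unless $ij\subseteq A\subseteq ij\cup D\cup(M\setminus S)$. In that case put $\alpha=|A\cap D|$ and $\beta=|A\setminus S|$. By (F1), the two sides are $-(1+\alpha+\beta)/(\beta+1)$ and $-1-\alpha/(\beta+1)$, which agree.
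\end{proof}

The next construction rescales the dividends of a game, in the manner of the potential of Hart and Mas-Colell \cite{HM}.

\begin{proposition}\label{prop:structure}
Let $v=\sum_A d_Au_A$ be pairwise cooperative, and let $v_0(X)=v(X)-\sum_{i\in X}v(i)$. Then:
\begin{enumerate}[i)]
\item $v_0$ is monotone. In particular, $v$ is monotone if $v(i)\ge0$ for all $i$.
\item There is a monotone concave game $h$ such that $v_0=h^\circ$, $\phi^{v_0}=\phi^h$, and
\[
h(i)=z_i:=\sum_{A\ni i,\ |A|\ge2}\frac{d_A}{|A|-1}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Part i) follows from the identity
\[
v_0(M)-v_0(M\setminus i)=\sum_{j\in M\setminus i}\C_{SO}^{v,M}(ij),\qquad i\in M,
\]
which holds on unanimity games by (F1), and hence on all games. For ii) set
\[
h(X)=z(X)-\sum_{A\subseteq X,\ |A|\ge2}\frac{d_A}{|A|-1}.
\]
Then $h^\circ=v_0$, $h(i)=z_i$ and $h'_i(N\setminus i)=0$. Lemma \ref{lem:identities} shows that $h$ is concave and that $\phi^{v_0}=\phi^h$. By concavity, $h'_i(T)\ge h'_i(N\setminus i)=0$ for all $T$.
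\end{proof}

\section{Superadditive games and the Shapley value}
We start with a lower bound on payoffs that does not depend on the number of players.

\begin{theorem}\label{th:e}
Let $v$ be monotone and pairwise cooperative. For every coalition $L$,
\[
\phi^v(L)\ \ge\ \frac1e\,\min_{T\subseteq N\setminus L}v'_L(T).
\]
If $v$ is also superadditive, then $\phi^v(L)\ge v(L)/e$ for every $L$, and $\CoS(v)\le e$.
\end{theorem}
\begin{proof}
Call the minimum $\mu$. Passing from $v$ to $v_0$ subtracts the same non-negative amount from $\phi^v(L)$ and from $\mu$. We may therefore assume $v=h^\circ$, with $h$ as in Proposition \ref{prop:structure}. Put $R=N\setminus L$ and, with independent random sets,
\[
\theta(x,y)=\sum_{i\in L}\E h'_i\big((L\setminus i)[x]\cup R[y]\big),\qquad \psi(y)=\E h'_L(R[y]).
\]
Since $h$ is monotone and concave, $\theta$ is non-negative and non-increasing in each variable. By \eqref{eq:derivative}, $\psi(y)=\int_0^1\theta(x,y)\,dx$. Let $\Gamma(y)=\int_0^y\theta(\tau,\tau)\,d\tau$, so that $\Gamma(1)=\phi^h(L)=\phi^v(L)$.

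We first bound $\psi$ from below. In the definition of $h^\circ(L\cup T)$, discard the subtracted terms with $i\in L$, which are non-negative. This gives
\[
\mu\le v'_L(T)\le h'_L(T)-\sum_{j\in T}\big(h'_L(T)-h'_L(T\setminus j)\big),\qquad T\subseteq R.
\]
Taking $T=R[y]$ and using \eqref{eq:derivative}, we get $\mu\le\psi(y)-y\psi'(y)$. So $(\psi(y)-\mu)/y$ is non-increasing on $(0,1]$. Its value at $1$ is at least $-\mu$, and therefore $\psi(y)\ge\mu(1-y)$.

On the other hand, $\theta(x,y)\le\theta(x,x)$ for $x\le y$, and $\theta(x,y)\le\theta(y,y)$ for $x\ge y$. Hence $\psi(y)\le\Gamma(y)+(1-y)\Gamma'(y)$. The two bounds together yield
\[
\frac{d}{dy}\,\frac{\Gamma(y)}{1-y}\ge\frac{\mu}{1-y},\qquad 0<y<1.
\]
Integration from $0$ to $1-1/e$ gives $e\,\Gamma(1-1/e)\ge\mu$. As $\Gamma$ is non-decreasing, $\phi^v(L)\ge\mu/e$.

In a superadditive game $\mu=v(L)$, so the vector $e\,\phi^v$ satisfies every coalition.
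\end{proof}

In an anonymous superadditive game, equal division gives each coalition half of its worth \cite{B09}, and one might expect $1/2$ to be the right constant here as well. In fact $1/e$ cannot be improved, even if much more than pairwise cooperation is assumed.

\begin{theorem}\label{th:esharp}
For every $\epsilon>0$ there is $\delta>0$ with the following property. For all large odd $n$ there are a monotone superadditive game $v$ on $n$ players and a coalition $L$ with $v(L)>0$ such that:
\begin{enumerate}[i)]
\item $\C^{v,M}_{p,q^r}(S)>0$ for every internal distribution $p$ and all $S\subseteq M\subseteq N$ with $2\le s\le\delta n$;
\item $\phi^v(L)\le(1/e+\epsilon)\,v(L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We look for equality in the previous proof, and then discretize.

\medskip\noindent{\bf The profile.}
Let $\gamma(\tau)=1+\ln(1-\tau)$ for $0\le\tau\le1-1/e$, and $\gamma(\tau)=0$ for larger $\tau$. The continuous function
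\[
\theta_0(x,y)=\gamma(\min\{x,y\})\cdot\min\{1,e(1-y)\}
\]
has the following properties on $[0,1]^2$:
\begin{enumerate}[(a)]
\item it is non-negative and non-increasing in each variable;
\item it equals $1$ when $y=0$;
\item its integral in $x$ over $[0,1]$ equals $1-y$.
\end{enumerate}
For (c), use $\int_0^y\gamma=-(1-y)\ln(1-y)$ when $y\le1-1/e$, and $\theta_0(x,y)=e(1-y)\gamma(x)$ otherwise. Also $\int_0^1\theta_0(\tau,\tau)\,d\tau=\int_0^1\gamma=1/e$.

We replace $\theta_0$ by its Bernstein--Kantorovich polynomial
\[
\theta(x,y)=\E\,\theta_0\Big(\frac{I+U}{\nu+1},\frac J\nu\Big),
\]
where $I\sim\mathrm{Bin}(\nu,x)$, $J\sim\mathrm{Bin}(\nu,y)$ and $U$, uniform on $[0,1]$, are independent. Properties (a) and (b) are preserved. So is (c), because $(I+U)/(\nu+1)$ is uniform when $x$ is uniform. By the law of large numbers and bounded convergence, we can fix $\nu$ so that $\int_0^1\theta(\tau,\tau)\,d\tau\le1/e+\epsilon/4$. Let $c\ge1$ bound the absolute values of the first and second partial derivatives of $\theta$ on $[0,1]^2$, and set $\delta=\min\{1/6,\epsilon/(40c)\}$.

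\medskip\noindent{\bf The game.}
Let $n=2k+1$, and split $N$ into $L$, of size $k+1$, and $R$, of size $k$. For a coalition $X$ with $a$ members in $L$ and $b$ members in $R$, define
\[
h(X)=\int_0^{\min\{a/k,1\}}\theta(x,b/k)\,dx,\qquad w(X)=h^\circ(X)+K\binom b2,
\]
\[
v(X)=w(X)+\frac{\epsilon}{4k^2}\binom{a+b}{2},
\]
where $K>4\max_X|h^\circ(X)|$. For $i\in L\setminus X$ we have $h'_i(X)=f(a,b)$, where
\[
f(a,b)=\int_{a/k}^{(a+1)/k}\theta(x,b/k)\,dx\quad\text{for }a<k,\qquad f(k,b)=0.
\]
By (a), $f$ is non-increasing in both arguments. Thus $\Delta_{ij}h\le0$ whenever $i\in L$.

\medskip\noindent{\bf Superadditivity.}
The game $w$ is pairwise cooperative. This follows from Lemma \ref{lem:identities} for pairs that meet $L$, and from the choice of $K$ for pairs in $R$. Since $w(i)=0$, Proposition \ref{prop:structure} shows that $w$ is monotone.

Clearly $h^\circ$ vanishes on the subsets of $R$. By (b), it also vanishes on the proper subsets of $L$. By (c) and $f(k,b)=0$, we have $h^\circ(L\cup Y)=(1-b/k)+b/k=1$ for $Y\subseteq R$ of size $b$.

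Now take disjoint $X$ and $Y$. If both meet $R$, then $w(X\cup Y)\ge w(X)+w(Y)$ by the choice of $K$. Otherwise we may assume $X\subseteq L$. If $X\neq L$, then $w(X)=0$ and the inequality follows from monotonicity. If $X=L$, it is an equality. So $w$ is monotone and superadditive, and so is $v$. Moreover $v(L)\ge1$.

\medskip\noindent{\bf The index.}
Let $s\le\delta n\le3\delta k$. By (F3), it is enough to prove that $\E\Delta_{ij}v(D\cup T)>0$ for all distinct $i,j\in S$ and $D\subseteq S\setminus ij$. If $i,j\in R$, this holds by the choice of $K$. By symmetry we may then assume $i\in L$, so that the first term on the right of \eqref{eq:identity} is non-negative. For $l\in D$ and $X=(D\setminus l)\cup T$, the quantity $\Delta_{ijl}h(X)$ is a second difference of $f$.
\begin{description}
\item[Case 1] $L\not\subseteq X\cup ijl$. Only values $f(a,b)$ with $a<k$ occur, so $\Delta_{ijl}h(X)\le c/k^3$.
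\item[Case 2] $L\subseteq X\cup ijl$. According as none, one or both of $j,l$ belong to $L$, the difference equals
\[
0,\qquad f(k-1,b)-f(k-1,b+1),\qquad\text{or}\qquad f(k-2,b)-2f(k-1,b).
\]
As $f\ge0$, each of these is at most $c/k^2$. This case requires $T\supseteq L\setminus S$. Since $s\le k/2$, its probability is at most $2/k$ by (F1).
\end{description}
Hence $\E\Delta_{ijl}h(X)\le3c/k^3$, and \eqref{eq:identity} gives
\[
\E\Delta_{ij}v(D\cup T)\ge\frac{\epsilon}{4k^2}-\frac{3cs}{k^3}\ge\frac{\epsilon}{4k^2}-\frac{9\epsilon}{40k^2}>0 .
\]

\medskip\noindent{\bf The Shapley value.}
The term $K\binom b2$ pays nothing to $L$, and the last term of $v$ pays it $\epsilon k(k+1)/(4k^2)\le\epsilon/2$. By Lemma \ref{lem:identities}, $h^\circ$ pays it
\[
\phi^h(L)=(k+1)\int_0^1\E f(I_\tau,J_\tau)\,d\tau,
\]
where $I_\tau,J_\tau$ are independent $\mathrm{Bin}(k,\tau)$ variables. By bounded convergence, this tends to $\int_0^1\theta(\tau,\tau)\,d\tau$ as $k\to\infty$. For large $k$ we get $\phi^v(L)\le1/e+\epsilon$, which proves ii).
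\end{proof}

\section{The cost of stability of monotone games}
Without superadditivity, pairs are not enough: the game $v(X)=\one\{|X|\ge2\}$ is pairwise cooperative and has $\CoS(v)=n/2$. The indices of the larger coalitions reduce the cost to a logarithm.

\begin{theorem}\label{th:log}
If a monotone game $v$ is totally cooperative for $\C_{SU}$ or for $\C_{SO}$, then $\CoS(v)\le\ln n+9$.
\end{theorem}
\begin{proof}
After paying $v(i)\ge0$ to each player, we may assume $v=v_0=h^\circ$, as in Proposition \ref{prop:structure}. Since $h$ is monotone and concave, $v(X)\le h(X)\le z(X)$ for every $X$. It remains to bound $z(N)$. The polynomial $F(\tau)=\E v(N[\tau])=\sum_{|A|\ge2}d_A\tau^{|A|}$ is non-decreasing from $0$ to $v(N)$ on $[0,1]$, and
\[
z(N)=\sum_{|A|\ge2}\frac{|A|\,d_A}{|A|-1}=\int_0^1\frac{F'(\tau)}{\tau}\,d\tau .
\]

Fix $x,y>0$ with $x+y\le1$. Independently, put each player in $S$ with probability $y$, in $M\setminus S$ with probability $x$, and outside $M$ otherwise. Then draw $T$ as in (F1), and a split as in (F2) without conditioning. Given $S$ and $M$, the expectation of $BI^v$ is non-negative, and it is zero if $s\le1$. Averaging over $S$ and $M$ gives
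\begin{equation}\label{eq:averaged}
\int_0^x\E_\rho\big[F(\tau+y)-F(\tau+\rho y)-F(\tau+(1-\rho)y)+F(\tau)\big]\,d\tau\ge0 .
\end{equation}
Let $Z$ be a random variable on $[0,1]$ with density $4\min\{\zeta,1-\zeta\}$ in the case of $\C_{SU}$, and $6\zeta(1-\zeta)$ in the case of $\C_{SO}$. Integration by parts shows that the integrand in \eqref{eq:averaged} equals $\frac{y^2}{4}\E F''(\tau+yZ)$ and $\frac{y^2}{6}\E F''(\tau+yZ)$, respectively. Therefore
\[
G(y):=\E F'(yZ)\le\E F'(x+yZ).
\]
Integrating over $x\in(0,1-y)$, we obtain
\begin{equation}\label{eq:G}
G(y)\le\frac{v(N)}{1-y},\qquad 0<y<1 .
\end{equation}

Small values of $y$ need a separate estimate. By \eqref{eq:derivative}, monotonicity and $v(i)=0$, the polynomial $F'$ is a non-negative combination of the $\tau^j(1-\tau)^{n-1-j}$ with $1\le j\le n-1$. Hence
\[
F'(\sigma)\le\frac\sigma\tau\Big(1-\frac1n\Big)^{-(n-2)}F'(\tau),\qquad 0<\sigma\le\tau\le\frac1n .
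\]
Take $\sigma=yZ$ and $\tau=Z/n$, and apply \eqref{eq:G} at $1/n$. Since $(1-1/n)^{-(n-1)}\le e$, we get $G(y)\le e\,ny\,v(N)$ for $y\le1/n$.

Finally, split the integral for $z(N)$ at $\tau=Z/2$ and take expectations:
\begin{align*}
z(N)&\le\int_0^{1/2}\frac{G(y)}y\,dy+2\,\E[1/Z]\,v(N)\\
&\le\Big(e+\int_{1/n}^{1/2}\frac{dy}{y(1-y)}+2\,\E[1/Z]\Big)v(N).
\end{align*}
The last integral is $\ln(n-1)$, and $\E[1/Z]$ is either $4\ln2$ or $3$. The result follows.
\end{proof}

We now show that the leading term is optimal. A single game works for both indices, and its instability is witnessed by a family of disjoint coalitions.

\begin{theorem}\label{th:logsharp}
For all large $n$ there is a monotone game $v$ on $n$ players, totally cooperative for both $\C_{SU}$ and $\C_{SO}$, with disjoint coalitions $B_1,\dots,B_\nu$ such that
\[
\CoS(v)\ \ge\ \frac{v(B_1)+\dots+v(B_\nu)}{v(N)}\ \ge\ \ln n-6\ln\ln n-O(1).
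\]
\end{theorem}
\begin{proof}
Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$. Put $H=H_n$, $\ell=2\lceil H^6\rceil$ and $\nu=\lfloor n/\ell\rfloor$, and take $n$ so large that $H\ge2$ and $\nu\ge1$. Fix disjoint coalitions $B_1,\dots,B_\nu$ of size $\ell$, which we call \emph{teams}, and let $c(X)$ be the number of teams contained in $X$. Define
\[
g(j)=H_{n-1}-H_{j-1}\quad(1\le j\le n),\qquad \Lambda(j)=jH_j\quad(j\ge0).
\]
The sequence $g$ is non-negative, decreasing and convex, while $\Lambda(j+2)-2\Lambda(j+1)+\Lambda(j)=1/(j+1)$. The game is $v=v_1+v_2+v_3+v_4$, where, for $X\ne\emptyset$,
\begin{align*}
v_1(X)&=(\ell-1)\,c(X)\,g(|X|), & v_2(X)&=\max\{|X|-\ell/2,\,0\},\\
v_3(X)&=12H^{-2}\Lambda(|X|), & v_4(X)&=24H^4\Lambda(c(X)).
\end{align*}
The first term rewards a team for staying apart, and the other three will compensate for its negative coopetition.

As $g(n)=0$, we have $v(N)\le n(1+24/H)$. On the other hand,
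\[
\sum_{i=1}^\nu v(B_i)\ge\nu(\ell-1)g(\ell)\ge(n-\ell)\Big(1-\frac1\ell\Big)\ln\frac n\ell .
\]
This proves the stated inequality. Since $v(i)\ge0$, monotonicity will follow from total cooperation by Proposition \ref{prop:structure}.

Fix $S\subseteq M$ with $s\ge2$, and write $\C(w)$ for either index of $S$ in the subgame of a game $w$ on $M$. Let $k$ be the number of teams that are contained in $M$ and meet $S$.

\medskip\noindent{\bf The compensating terms.}
We have $\Delta_{ij}v_2(X)=\one\{|X|=\ell/2-1\}$, so $\C(v_2)\ge0$. If $s\le\ell/2$ and $m\ge\ell$, each summand in (F3) equals $1$ for exactly one value of $t\in\{0,\dots,m-s\}$. Thus
\begin{equation}\label{eq:v2}
\C(v_2)=\frac{\E[s_1s_2]}{m-s+1}\qquad\text{if }s\le\ell/2\text{ and }m\ge\ell.
\end{equation}
Within $M$, the second differences of $\Lambda(|X|)$ are at least $1/m$. By (F2), $\E[s_1s_2]\ge\frac13\binom s2\ge s^2/12$. Therefore
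\begin{equation}\label{eq:v3}
\C(v_3)\ge\frac{s^2}{H^2m}.
\end{equation}
Next, $\Lambda(j)-\frac\ell m\binom j2$ is non-decreasing and convex on the integers $0\le j\le m/\ell$. Its composition with the monotone convex game $c$ is thus a convex game on $M$. Moreover, $\binom{c(X)}2$ is the sum of $u_{B\cup B'}(X)$ over the unordered pairs of teams, and each of these games is convex. If $B,B'\subseteq M$ both meet $S$, the block interaction of $u_{B\cup B'}$ is $1$ when $T\supseteq(B\cup B')\setminus S$ and both parts of the split meet $B\cup B'$. By (F1) and (F2), this has probability at least $\frac1{2\ell}\cdot\frac13$. Hence
\begin{equation}\label{eq:v4}
\C(v_4)\ge24H^4\cdot\frac\ell m\binom k2\frac1{6\ell}=\frac{2H^4k(k-1)}m .
\end{equation}

\medskip\noindent{\bf The loss due to one team.}
Write $v_1=\sum_Bw_B$, with $w_B(X)=(\ell-1)u_B(X)g(|X|)$. If $B\not\subseteq M$, then $\C(w_B)=0$. If $B\cap S=\emptyset$, then $\C(w_B)\ge0$ because $g$ is convex.

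For each of the remaining $k$ teams, let $r=|B\cap S|\ge1$ and $d=\ell-r$, and let $\mathcal E$ be the event $T\supseteq B\setminus S$. The block interaction of $w_B$ vanishes outside $\mathcal E$, and it is non-negative when $B$ meets both parts of the split. If $\mathcal E$ holds and $B\cap S\subseteq S_1$, it equals
\[
-(\ell-1)\big(g(t+s_1)-g(t+s)\big)\ge-(\ell-1)\frac{s_2}{t+s_1}.
\]
The two parts play symmetric roles in (F2), so
\begin{equation}\label{eq:loss}
-\C(w_B)\le2(\ell-1)\,\E\Big[\one\{B\cap S\subseteq S_1\}\,\one_{\mathcal E}\,\frac{s_2}{t+s_1}\Big].
\end{equation}
We estimate the right-hand side in two ways. If $d\ge1$, then (F1) and $\frac1t\binom td=\frac1d\binom{t-1}{d-1}$ give
\begin{equation}\label{eq:hockey}
\E\frac{\one_{\mathcal E}}{t+1}\le\frac1{m-s+1}\sum_{t=d}^{m-s}\frac{\binom td}{t\binom{m-s}d}=\frac1{d\,(m-s+1)} .
\end{equation}
In this case $\ell-1\le rd\le s_1d$ whenever $B\cap S\subseteq S_1$. Since $B\cap S$ cannot lie in both parts, \eqref{eq:loss} yields
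\begin{equation}\label{eq:fine}
-\C(w_B)\le\frac{\E[s_1s_2]}{m-s+1}\qquad\text{if }d\ge1 .
\end{equation}

The second estimate holds for all $d\ge0$. We have
\[
\E\frac{\one_{\mathcal E}}{t+1}\le\frac{H}{(d+1)(m-s+1)},
\]
directly for $d=0$, and by \eqref{eq:hockey} and $H\ge2$ otherwise. Put $\lambda=s_1/s$. Since $t\le m-s$,
\[
\frac{s_2}{t+s_1}\le\frac{s(1-\lambda)}{\lambda(t+s)}\le\frac{s(1-\lambda)}{\lambda}\cdot\frac{m-s+1}{m\,(t+1)} .
\]
Given $s_1$, the event $B\cap S\subseteq S_1$ has probability at most $\lambda^r$. Using $\lambda^{r-1}(1-\lambda)\le1/r$ and $r(d+1)\ge\ell$ in \eqref{eq:loss}, we find
\begin{equation}\label{eq:crude}
-\C(w_B)\le\frac{2(\ell-1)Hs}{(d+1)m}\,\E\big[\lambda^{r-1}(1-\lambda)\big]\le\frac{2Hs}m .
\end{equation}

\medskip\noindent{\bf The sign of the index.}
By \eqref{eq:v3}, \eqref{eq:v4} and \eqref{eq:crude},
\[
m\,\C(v)\ge\frac{s^2}{H^2}+2H^4k(k-1)-2Hks .
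\]
\begin{description}
\item[Case 1] $k\ne1$. Then $2k(k-1)\ge k^2$, and the right-hand side is at least $(s/H-H^2k)^2\ge0$.
\item[Case 2] $k=1$ and $s\ge2H^3$. The right-hand side equals $s(s-2H^3)/H^2\ge0$.
\item[Case 3] $k=1$ and $s<2H^3$. Then $s\le\ell/2$, $m\ge\ell$ and $d\ge1$. By \eqref{eq:v2} and \eqref{eq:fine}, $\C(v_1)+\C(v_2)\ge0$. The other two terms are non-negative.
\end{description}
In all cases $\C(v)\ge0$.
\end{proof}

\section{The Banzhaf coopetition index}
The Banzhaf index differs from the Uniform Shapley index only in the external distribution. This is enough to lose both guarantees.

\begin{theorem}\label{th:banzhaf}
Consider the monotone games on $n$ players that are totally cooperative for $\C_{Bz}$. The supremum of their cost of stability is
\begin{enumerate}[i)]
\item $(1+o(1))\,n/\log_2n$ over all such games;
\item $(1+o(1))\sqrt n$ over the superadditive ones.
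\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Upper bounds.} Every monotone superadditive game has $\CoS(v)\le\sqrt n$ \cite[Theorem 3.5]{B09}, which settles ii). For i), let $\bar v(X)=\E v(X[1/2])$. Then $\Delta_{ij}\bar v(M\setminus ij)=\frac14\C_{Bz}^{v,M}(ij)\ge0$. So $\bar v$ is convex and has a core element $\bar z$ \cite{Shapley}, with $\bar z\ge0$ and $\bar z(N)\le v(N)$. Since $v(X)\le2^{|X|}\bar v(X)$, for any $\lambda>0$ the vector
\[
z_i=2^\lambda\bar z_i+v(N)/\lambda
\]
satisfies every coalition. Indeed, the first summand covers the coalitions of size at most $\lambda$, and the second covers the others. Hence $\CoS(v)\le2^\lambda+n/\lambda$, and we take $\lambda=\log_2n-2\log_2\log_2n$.

\medskip\noindent{\bf Lower bounds.} By (F2), $\C_{Bz}^{v,M}(S)$ has the sign of
\[
\beta(v)=\E v(S\cup T)+\E v(T)-2\,\E v(M[1/2]),\qquad T=(M\setminus S)[1/2].
\]
For the game $Q(X)=\binom{|X|}2$, (F3) gives $\beta(Q)=s(s-1)/4\ge1/2$.

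For i), take $\lfloor n/\ell\rfloor$ disjoint teams of size $\ell=\lceil\log_2n+\log_2\log_2n\rceil$. Let $w(X)=1$ if $X$ contains a team, and $w(X)=0$ otherwise. Put $\alpha=2^{-\ell}$ and $P=1-\E w(T)$, and let $k\le s$ be the number of teams in $M$ that meet $S$. By independence,
\[
1-\E w(M[1/2])=P(1-\alpha)^k,\qquad 1-\E w(S\cup T)\le P(1-2\alpha)^k .
\]
The second derivative of $x^k$ is at most $k(k-1)$ on $[0,1]$, so
\[
\beta(w)\ge-P\big(1-2(1-\alpha)^k+(1-2\alpha)^k\big)\ge-k(k-1)\alpha^2 .
\]
Thus $v=w+4\alpha^2Q$ is monotone and totally cooperative for $\C_{Bz}$. It has $v(N)=1+o(1)$, and each team is worth at least $1$. Hence $\CoS(v)\ge(1-o(1))n/\log_2n$.

For ii), take the projective plane of order $k=(1-o(1))\sqrt n$ of Example \ref{ex:subgames}. Let $w(X)=1$ if $X$ contains a line, and $w(X)=0$ otherwise. This is the superadditive game of \cite{B09}. There are at most $n$ lines, each with $k+1$ points, so $\beta(w)\ge-2\,\E w(M[1/2])\ge-n2^{-k}$. Hence $v=w+n2^{1-k}Q$ is monotone, superadditive and totally cooperative for $\C_{Bz}$. It has $v(N)=1+o(1)$ and $\CoS(v)\ge k/v(N)$.
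\end{proof}

\section{Conclusions}
This work measures the stability implied by a coopetition index that is non-negative in all subgames of a monotone game. For the Uniform Shapley and Shapley--Owen indices, the worst cost of stability is asymptotic to $\ln n$. Under superadditivity it is at most $e$, and a multiple of the Shapley value achieves this bound. For the Banzhaf index, the general bound improves only by a logarithmic factor in the monotone case, and is asymptotically unchanged in the superadditive case. This gives a reason, independent of their axioms, to prefer the two indices characterized in \cite{AD2}.

Three finer questions remain open. The games of Theorem \ref{th:esharp} are only shown to be cooperative up to size $\delta n$, so superadditive games that are cooperative at all sizes might admit a fraction larger than $1/e$. If payoffs other than the Shapley value are allowed, the worst cost of stability of monotone superadditive pairwise cooperative games lies between $2$, approached by majority games, and $e$. Finally, Theorems \ref{th:log} and \ref{th:logsharp} leave an additive gap of order $\ln\ln n$.

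\end{document}
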